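\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ph}{\widehat{\mathbb{P}}_K}

\title{Sample Average Approximation without Mixing: Conditional Guarantees for Single Losses Imply Uniform Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample average approximation (SAA) is reliable when empirical losses are close to expected losses uniformly over all decisions. With dependent samples, such guarantees are usually derived from a mixing or Markov assumption, and they often lose part of the rate or require an entropy condition. In this paper, we show that a scalar quantity governs them for every data process. Let $\tau$ be the least integer such that, conditionally on any past, each single bounded function satisfies the first-moment deviation bound of a sample that is $\tau$ times smaller and independent. We prove that every countable, uniformly bounded class of losses with i.i.d.\ uniform error $O(K^{-\alpha})$, $0<\alpha<1$, has uniform error $O((\tau/K)^{\alpha})$ on $K$ dependent samples. No mixing, stationarity, Markov property, convexity, or entropy condition is assumed. At the rate $\alpha=1/2$, for guarantees required to hold from every past and for all classes, $K/\tau$ is the exact effective sample size up to an absolute constant. As a consequence, these i.i.d.\ rates survive under the weak $\phi$-mixing used in stochastic optimization whenever $\phi(l)=O(l^{-a})$ with $a>1$. We also obtain asymptotic tightness over Donsker classes, when $\tau$ is bounded and the marginals are exact, and residual bounds for operator splitting on SAA problems with a smooth loss.
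\end{abstract}

\section{Introduction}
Stochastic optimization seeks a decision with small expected loss under a distribution that is known only through data. Sample average approximation (SAA) replaces that distribution with the empirical one. When the samples are independent and identically distributed (i.i.d.), the resulting error is understood for a great variety of losses (Shapiro, Dentcheva, and Ruszczy\'nski 2009; van der Vaart and Wellner 1996). Two obstacles arise when this knowledge is applied to a dependent trajectory.

\begin{itemize}
\item General reductions to the i.i.d.\ case couple distant samples with independent copies. They need a mixing assumption, and they give up a logarithmic or polynomial part of the sample size.
\item Arguments that avoid this loss typically redo the i.i.d.\ proof under a specific entropy condition. They do not apply to a class for which only the i.i.d.\ error is known.
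\end{itemize}

We consider the problem and its approximation
\begin{equation}\label{saa}
J^*=\min_{x\in\mathbb X}\E^{\PP}[\ell(x;\xi)],\qquad
\widehat J^*_K=\min_{x\in\mathbb X}\frac1K\sum_{k=1}^K\ell(x;\xi_k),
\end{equation}
and let $\widehat x^*_K$ be a solution of the second problem. Our question is which data processes let SAA keep its i.i.d.\ guarantees for all classes of losses, and with what effective sample size.

Our starting point is the work of Wang et al.\ (2022), who studied out-of-sample performance, consistency, and operator splitting for \eqref{saa} on a single trajectory. Following Duchi et al.\ (2012) and Agarwal and Duchi (2013), they used a weak form of $\phi$-mixing, which constrains only one future sample at a time. This condition controls the average of a fixed loss after any past, but it does not allow blocks of samples to be coupled. It therefore raises the question of whether conditional control of single losses is all that SAA needs. We prove that it is.

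Uniform convergence with dependent data has a long history. Blocking transfers uniform laws to absolutely regular sequences (Nobel and Dembo 1993; Yu 1994; Mohri and Rostamizadeh 2008; Barrera and Gobet 2021). Uniform central limit theorems are known under mixing and bracketing conditions (Doukhan, Massart, and Rio 1995; Dedecker and Louhichi 2002). Regeneration is available for Markov chains (Levental 1988; Adamczak 2008). Without mixing, Adams and Nobel (2010) prove convergence, with no rate, for VC classes under ergodic sampling. Rakhlin, Sridharan, and Tewari (2015) treat arbitrary processes, but they center at conditional means and use sequential complexities, which can be far larger than the i.i.d.\ ones. We know of no earlier published result that bounds the uniform error of an arbitrary process by its i.i.d.\ counterpart and a scalar quantity. The main contributions are as follows.

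\begin{itemize}
\item \textbf{Finite sample guarantees.} For every process and every countable, uniformly bounded class, the uniform error is at most a weighted mean of the i.i.d.\ errors at sample sizes up to $K/\tau$, plus a term of order $\tau/K$ (Theorem~\ref{main}). Every rate $K^{-\alpha}$ with $\alpha<1$ is preserved.
\item \textbf{Exact effective sample size.} The cost of dependence for single functions and its cost for all classes with a root-$K$ rate, both measured from every past, agree up to an absolute constant (Theorem~\ref{exact}).
\item \textbf{Asymptotics and tractability.} With exact marginals and bounded $\tau$, the empirical process is asymptotically tight over every countable Donsker class (Theorem~\ref{asym}). For smooth convex losses with bounded gradients, the guarantees pass to the fixed point residuals of splitting algorithms (Corollary~\ref{km}).
\end{itemize}

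\section{SAA with Dependent Data}
Let $\xi_1,\dots,\xi_K$ take values in a measurable space $\Xi$ and be adapted to a filtration $(\F_k)_{k=0}^K$. The target distribution is $\PP$, which need not be the law of any $\xi_k$. We write $\PP f=\int f\,d\PP$, $\Ph=K^{-1}\sum_k\delta_{\xi_k}$, and $\|f\|_\infty=\sup_\Xi|f|$.

\subsubsection*{Weak Mixing and Thinning}
The coefficients used by Wang et al.\ (2022) are, with time $0$ included,
\[
\phi(l)=\max_{0\le k\le K-l}\operatorname*{ess\,sup}\ 2\,d_{\rm TV}\big(\Pr(\xi_{k+l}\in\cdot\mid\F_k),\PP\big).
\]
They are non-increasing by the tower property. Their decay does not imply mixing in the classical sense. For example, let $\Theta,U_1,U_2,\dots$ be independent and uniform on a circle, and put $\xi_{2i-1}=U_i$ and $\xi_{2i}=U_i+\Theta$. Then $\phi(2)=0$, yet every pair reveals the same $\Theta$.

One can still couple every $q$-th sample with an independent sequence, provided $(K/q)\phi(q)$ is small. When $\phi(l)\asymp l^{-a}$, this certifies only about $K^{a/(1+a)}$ effective samples.

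\subsubsection*{Why the Past Matters}
Unconditional bounds for single functions cannot suffice. Let $\xi_k=U+kU'$ modulo a prime, with $U,U'$ independent and uniform. These samples are pairwise independent, so every sample mean has its i.i.d.\ variance. Consider the indicators of arithmetic progressions of length $K$, and let the prime tend to infinity. The uniform error tends to $1$, whereas for $K\ge2$ i.i.d.\ samples it tends to $2/K$. Here the first two samples predict all the others. Our results show that any such failure can be detected by a single function after some past.

\section{Statistical Guarantees}
\subsection{Preliminaries}
\begin{definition}
The \emph{dependence time} $\tau$ is the least positive integer such that, for all $0\le s<t\le K$ and every bounded measurable $f$ with $\PP f=0$,
\begin{equation}\label{tau}
\E\bigg[\Big|\sum_{k=s+1}^t f(\xi_k)\Big|\ \bigg|\ \F_s\bigg]\le\sqrt{\tau(t-s)\PP f^2}+\tau\|f\|_\infty\quad\text{a.s.}
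\end{equation}
\end{definition}

Every process has $\tau\le K$, and i.i.d.\ samples from $\PP$ have $\tau=1$. A periodic process can have bounded $\tau$ although $\phi$ does not decay. An example is independent sampling from two halves of $\Xi$ of equal probability, in alternation.

\begin{definition}
For a countable class $\LL$ of $\PP$-integrable functions, put $\|\mu\|_\LL=\sup_{f\in\LL}|\mu f|$. With $X_1,X_2,\dots$ i.i.d.\ from $\PP$, the \emph{i.i.d.\ learning curve} and its weighted mean are
\[
\Delta(i)=\E\Big\|\frac1i\sum_{j=1}^i\delta_{X_j}-\PP\Big\|_\LL,\qquad
\Delta^*(m)=\frac1m\sum_{i=1}^m\Delta(i)\log^4\frac{em}{i}.
\]
\end{definition}

Countability serves only to ensure measurability. By Jensen's inequality, $\Delta(i)$ is non-increasing and $i\Delta(i)$ is non-decreasing. In particular $\Delta(m)\le\Delta^*(m)$. Comparison with $\int_0^1x^{-\alpha}\log^4(e/x)\,dx$ shows that, for $0<\alpha<1$,
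\begin{equation}\label{poly}
\Delta(i)\le Di^{-\alpha}\text{ for all }i\quad\Longrightarrow\quad\Delta^*(m)\le C_\alpha Dm^{-\alpha}.
\end{equation}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\subsection{Main Results}
The proofs of the three theorems and of Proposition~\ref{phi} are in the appendix.

\begin{theorem}[Uniform error]\label{main}
Let the data be any adapted process, and let $\LL$ be countable with $\|f-\PP f\|_\infty\le b$ for all $f\in\LL$. For every integer $u\ge1$, with $m=\lceil K/(\tau u)\rceil$,
\[
\Pr\Big\{\|\Ph-\PP\|_\LL>C\big(\Delta^*(m)+b/m\big)\Big\}\le e^{-u}.
\]
With $m=\lceil K/\tau\rceil$, we also have $\E\|\Ph-\PP\|_\LL\le C(\Delta^*(m)+b/m)$. If every $\xi_k$ has law $\PP$, then boundedness is unnecessary and $\E\|\Ph-\PP\|_\LL\le C\Delta^*(\lceil K/\tau\rceil)$.
\end{theorem}

Taking $u=\lceil\log(1/\beta)\rceil$ and using \eqref{poly} gives confidence bounds for SAA.

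\begin{corollary}[Out-of-sample guarantees]\label{oos}
Suppose that $\LL=\{\ell(x;\cdot):x\in\mathbb X\}$ is countable, or consists of pointwise limits of a countable subclass. Suppose also that $\|f-\PP f\|_\infty\le b$ on $\LL$, that the losses are uniformly bounded, and that $\Delta(i)\le Di^{-\alpha}$ with $0<\alpha<1$. For $\beta\in(0,1)$, put
\[
\varepsilon=C_\alpha D\Big(\frac{\tau\log(e/\beta)}K\Big)^{\alpha}+Cb\,\frac{\tau\log(e/\beta)}K .
\]
With probability at least $1-\beta$,
\[
\E^{\PP}[\ell(\widehat x^*_K;\xi)]\le\widehat J^*_K+\varepsilon\le J^*+2\varepsilon .
\]
\end{corollary}

The restriction $\alpha<1$ is necessary. Take the indicators of singletons in a sufficiently large finite set with the uniform distribution, so that $\Delta(i)\le2/i$ for $i\le K$. Let the chain repeat its state with probability $1/2$ and draw afresh otherwise. Then $\tau\le C$ by Proposition~\ref{phi} below, but the longest run produces an error of order $(\log K)/K$.

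We next show that no smaller measure of dependence can replace $\tau$. Let $\tau_{\rm unif}$ be the least positive integer such that
\[
\E\bigg[\Big\|\sum_{k=s+1}^t(\delta_{\xi_k}-\PP)\Big\|_\LL\ \bigg|\ \F_s\bigg]\le D\sqrt{\tau_{\rm unif}(t-s)}+\tau_{\rm unif}\,b\quad\text{a.s.}
\]
for all $s<t$, all $D$ and $b$, and every countable class with $\|f-\PP f\|_\infty\le b$ and $\Delta(i)\le D/\sqrt i$ for all $i$.

\begin{theorem}[Exact effective sample size]\label{exact}
For every adapted process and every $\PP$, we have $\tau\le\tau_{\rm unif}\le C\tau$.
\end{theorem}

\begin{theorem}[Asymptotic guarantees]\label{asym}
Let $\xi_1,\xi_2,\dots$ all have law $\PP$, let $\tau_K$ be the dependence time of the first $K$ samples, and let $\LL$ be countable.
\begin{enumerate}
\item If $\Delta(i)\to0$ and $\tau_K=o(K)$, then $\E\|\Ph-\PP\|_\LL\to0$.
\item If $\LL$ is $\PP$-Donsker and $\sup_K\tau_K<\infty$, then $\sqrt K(\Ph-\PP)$ is asymptotically tight in $\ell^\infty(\LL)$. It therefore converges weakly whenever its finite-dimensional distributions do.
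\end{enumerate}
\end{theorem}

To apply these results, one only has to estimate a scalar sum.

\begin{proposition}[Weak $\phi$-mixing]\label{phi}
Let $\Gamma=1+\sum_{r\ge0:\,2^r\le K}\sqrt{2^r\phi(2^r)}$. Then $\tau\le\lceil4\Gamma^2\rceil$.
\end{proposition}

Thus $\tau$ is bounded independently of $K$ if $\phi(l)=O(l^{-a})$ with $a>1$, and even if $\phi(l)=O(l^{-1}\log^{-a}l)$ with $a>2$. The effective sample size is then proportional to $K$. A Markov chain with stationary law $\PP$ and worst-case mixing time $t_{\rm mix}$, such as the token walk of peer-to-peer optimization, has $\tau\le Ct_{\rm mix}$ from any initial state.

The exponent $1$ cannot be lowered. For $a<1$, let each $\xi_k\in\{0,\pm1\}$ be nonzero independently with probability $K^{-a}$, and give all nonzero samples one common random sign. Then $\phi(l)\le l^{-a}$ for $l\le K$, while $f(z)=z$ in \eqref{tau} forces $\tau\ge K^{1-a}/4$.

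\section{Computational Tractability}
Consider $\ell(x;\xi)=F(x;\xi)+g(x)$ on $\mathbb R^p$, where $g$ is closed, proper, and convex. Assume that $F(\cdot;\xi)$ is convex with a $(1/\gamma)$-Lipschitz gradient of norm at most $b/2$. With $\bar F=\E^\PP F(\cdot;\xi)$, let $T$ be either the proximal gradient operator $\operatorname{prox}_{\gamma g}\circ(I-\gamma\nabla\bar F)$ or the Peaceman--Rachford operator $\operatorname{refl}_{\gamma g}\circ\operatorname{refl}_{\gamma\bar F}$, where $\operatorname{refl}=2\operatorname{prox}-I$. Let $\widehat T$ be the same operator with the sample average $\widehat F$ in place of $\bar F$. We run the Krasnosel'ski\u{\i}--Mann iteration $x^{n+1}=(x^n+\widehat Tx^n)/2$, which reuses the whole trajectory at each step.

\begin{corollary}[Population fixed point residual]\label{km}
Let $\varepsilon$ be the threshold in Theorem~\ref{main} for the class $\{\langle v,\nabla F(x;\cdot)\rangle:x\in\mathbb Q^p,\ v\in\mathbb Q^p,\ \|v\|\le1\}$, and suppose that $\widehat T$ has a fixed point. With probability at least $1-e^{-u}$, for all $n$,
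\[
\|Tx^n-x^n\|\le\frac{2\operatorname{dist}(x^0,\operatorname{Fix}\widehat T)}{\sqrt{n+1}}+2\gamma\varepsilon .
\]
\end{corollary}

Indeed, the first term bounds $\|\widehat Tx^n-x^n\|$ (Davis and Yin 2016). On the event of Theorem~\ref{main}, $\|\nabla\widehat F-\nabla\bar F\|\le\varepsilon$ everywhere. If $y=\operatorname{prox}_{\gamma\bar F}x$, then $y=\operatorname{prox}_{\gamma\widehat F}(x+\gamma\nabla\widehat F(y)-\gamma\nabla\bar F(y))$. Nonexpansiveness therefore gives $\|Tx-\widehat Tx\|\le2\gamma\varepsilon$ for both operators.

\section{Application}
Each bound below holds for an arbitrary adapted process. It follows by inserting a known learning curve into Theorem~\ref{main}.

\subsubsection*{Linear Prediction}
Let $\ell(x;\xi)=h(\langle x,\xi^1\rangle,\xi^2)$, where $|h|\le1$ and $h$ is $1$-Lipschitz in its first argument. If $x$ and $\xi^1$ lie in the Euclidean unit ball, the contraction principle gives $\Delta(i)\le C/\sqrt i$ (Ledoux and Talagrand 1991). The expected excess loss of SAA is then at most $C\sqrt{\tau/K}$ in every dimension. Under the lasso-type constraints $\|x\|_1\le1$ and $\|\xi^1\|_\infty\le1$ in $\mathbb R^p$, it is at most $C\sqrt{\tau\log(2p)/K}$.

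\subsubsection*{Chance Constraints}
If a countable family of violation sets has VC dimension $v\ge1$, then $\Delta(i)\le C\sqrt{v/i}$ (van der Vaart and Wellner 1996). All violation probabilities are estimated with expected uniform error at most $C\sqrt{v\tau/K}$.

\subsubsection*{Wasserstein Ambiguity Sets}
On $[0,1]^p$ with $p\ge3$, the $1$-Lipschitz functions have $\Delta(i)\le C_pi^{-1/p}$ (Fournier and Guillin 2015). Hence $\E W_1(\Ph,\PP)\le C_p(\tau/K)^{1/p}$.

\section{Conclusion}
For any data process, conditional bounds for single functions imply uniform bounds over all bounded classes, with the same effective sample size at every polynomial rate slower than $1/K$. Several questions remain open. We have not optimized the constants or the power of the logarithm in $\Delta^*$. Our confidence level divides the effective sample size, whereas for i.i.d.\ data it enters through a separate term. Finally, under the bare assumption $\sum_l\phi(l)<\infty$ of Wang et al.\ (2022), Proposition~\ref{phi} gives only $\tau=O(\log K)$. By Theorem~\ref{exact}, whether this logarithm can be removed is now a question about a single function.

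\section*{References}
{\small\setlength{\parindent}{0pt}
Adamczak, R. 2008. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13.

Adams, T. M.; and Nobel, A. B. 2010. Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.} 38.

Agarwal, A.; and Duchi, J. C. 2013. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory} 59.

Barrera, D.; and Gobet, E. 2021. Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.

Bednorz, W.; and Martynek, R. 2022. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50.

Davis, D.; and Yin, W. 2016. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer.

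Dedecker, J.; and Louhichi, S. 2002. Maximal inequalities and empirical central limit theorems. In \emph{Empirical Process Techniques for Dependent Data}. Birkh\"auser.

Doukhan, P.; Massart, P.; and Rio, E. 1995. Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.

Duchi, J. C.; Agarwal, A.; Johansson, M.; and Jordan, M. I. 2012. Ergodic mirror descent. \emph{SIAM J. Optim.} 22.

Fournier, N.; and Guillin, A. 2015. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.

Ledoux, M.; and Talagrand, M. 1991. \emph{Probability in Banach Spaces}. Springer.

Levental, S. 1988. Uniform limit theorems for Harris recurrent Markov chains. \emph{Probab. Theory Related Fields} 80.

Mohri, M.; and Rostamizadeh, A. 2008. Rademacher complexity bounds for non-i.i.d.\ processes. In \emph{NIPS}.

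Nobel, A.; and Dembo, A. 1993. A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.} 17.

Park, J.; and Pham, H. T. 2024. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.} 199.

Peligrad, M.; and Utev, S. 2005. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33.

Popov, S.; and Teixeira, A. 2015. Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.} 17.

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2015. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161.

Rao, A. 2020. Coding for sunflowers. \emph{Discrete Analysis}.

Shapiro, A.; Dentcheva, D.; and Ruszczy\'nski, A. 2009. \emph{Lectures on Stochastic Programming}. SIAM.

Talagrand, M. 2021. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

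van der Vaart, A. W.; and Wellner, J. A. 1996. \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, Y.; Pan, B.; Tu, W.; Liu, P.; Jiang, B.; Gao, C.; Lu, W.; Jui, S.; and Kong, L. 2022. Sample average approximation for stochastic optimization with dependent data: Performance guarantees and tractability. In \emph{AAAI}. arXiv:2112.05368.
\par}

\appendix
\section{Three Tools}
The first tool is the classical iteration of Ottaviani's inequality.

\begin{lemma}\label{iter}
Let $X_1,\dots,X_n$ be adapted random vectors with $\|X_k\|\le B$ for a seminorm $\|\cdot\|$. Suppose that $\Pr(\|X_{s+1}+\dots+X_t\|>B\mid\F_s)\le1/4$ whenever $t-s\le l$, where $l$ is an integer. If $n\le l$, then $\E[\|\sum_kX_k\|\mid\F_0]\le5B$. If $n\le ul$ for an integer $u$, then $\Pr(\|\sum_kX_k\|>12Bu)\le e^{-u}$.
\end{lemma}

\begin{proof}
Work in a block of length at most $l$, starting at any stopping time. Let $p$ be the conditional probability that the partial sums exceed $2B$ in norm within the block. After the first such time, the rest of the block has norm at most $B$ with conditional probability at least $3/4$. Thus $3p/4\le1/4$, so $p\le1/3$.

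Restart after each exceedance. The block sum has norm at most $3B(N+1)$, where the number $N$ of exceedances satisfies $\Pr(N\ge i\mid\text{past})\le3^{-i}$. Hence $\E N\le1/2$ and $\E2^N\le2$ conditionally on the past. Over $u$ blocks, the total number of exceedances reaches $3u$ with probability at most $2^{u-3u}$.
\end{proof}

Take $l=\lceil K/u\rceil$ and combine Lemma~\ref{iter} with \eqref{tau} and Markov's inequality. For bounded $h$ and integer $u\ge1$, we obtain
\begin{equation}\label{bern}
\Pr\bigg\{\Big|\sum_{k\le K}(h(\xi_k)-\PP h)\Big|>C\Big(\sqrt{\tau Ku\,\PP h^2}+\tau u\|h\|_\infty\Big)\bigg\}\le e^{-u}.
\end{equation}

The second tool is a form of Poisson embedding, in the spirit of the soft local times of Popov and Teixeira (2015). We write $|\mu|$ for the total mass of a nonnegative measure.

\begin{lemma}\label{pois}
Let $X_1,\dots,X_n$ be adapted random measures on a finite set, each either zero or a unit point mass. Let $\mu_i$ be the conditional mean of $X_i$ given the past. Suppose that $\sum_i\mu_i\le\mu$ a.s.\ for a deterministic measure $\mu$, and let $\Pi$ be a Poisson process of intensity $\mu$. Then, for every seminorm, $\E\|\sum_i(X_i-\mu_i)\|\le e\,\E\|\Pi-\mu\|$.
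\end{lemma}

\begin{proof}
Since $|\mu_i|\le1$, the Poisson law of intensity $\mu_i$ dominates $e^{-1}$ times the conditional law of $X_i$. The normalized remainder $Q_i$ has mean $\mu_i$. Using independent randomness, let $\Pi_i=X_i$ with probability $e^{-1}$, and otherwise draw $\Pi_i$ from $Q_i$. Finally, draw a Poisson process $\Pi_{n+1}$ of intensity $\mu_{n+1}=\mu-\sum_{i\le n}\mu_i$.

For $h\ge0$, successive conditioning gives $\E\prod_i\exp(-\Pi_ih+\mu_i(1-e^{-h}))=1$. Hence $\Pi=\sum_i\Pi_i$ is Poisson with intensity $\mu$. Conditionally on the whole original filtration, $\Pi-\mu$ has mean $e^{-1}\sum_i(X_i-\mu_i)$. Apply Jensen's inequality.
\end{proof}

The third tool is the decomposition theorem of Bednorz and Martynek (2022), in the form of Talagrand (2021, Theorem 6.8.3). Recall that $\gamma_a(T,\rho)=\inf\sup_{t\in T}\sum_{r\ge0}2^{r/a}\operatorname{diam}_\rho A_r(t)$. The infimum is over increasing sequences of partitions, starting with the trivial one, in which the $r$-th partition has at most $2^{2^r}$ cells, and $A_r(t)$ is the cell containing $t$.

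\begin{lemma}[Cited]\label{dec}
Let $\LL\subset L^2(\PP)$ consist of centered functions, and let $S=m\Delta(m)$. There are classes with $\LL\subset\LL'+\LL''$ and $0\in\LL'$ such that
\[
\sqrt m\,\gamma_2(\LL',L^2(\PP))\le CS,\quad\gamma_1(\LL',L^\infty)\le CS,\quad\E\sup_{g\in\LL''}\sum_{i\le m}|g(X_i)|\le CS .
\]
\end{lemma}

\section{The Main Estimate}
\begin{proposition}\label{core}
Suppose that \eqref{tau} holds, that $K\le\tau m$ for an integer $m$, and that $\LL$ is countable with $\PP f=0$ and $\|f\|_\infty\le b$ on $\LL$. With probability at least $3/4$,
\[
\sup_{f\in\LL}\Big|\sum_{k\le K}f(\xi_k)\Big|\le C\tau\big(m\Delta^*(m)+b\big).
\]
\end{proposition}

Chaining handles $\LL'$. For $\LL''$, we group the samples by the size of their contribution and extract lists whose values have high entropy. Lemma~\ref{pois} then shows that an independent sample would pick up a comparable contribution. The difficulty is that a later sample with a large contribution may reveal many earlier samples with small ones. We separate such samples by a coloring, and we show that high colors are confined to an exponentially small part of the time axis.

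Comparing a random set with an independent sample through the probabilities of its configurations is an idea from the theory of spread measures. See Rao (2020) for a coding argument and Park and Pham (2024) for weights at many scales. We do not use their theorems.

\subsection*{Step 1: Chaining}
By monotone convergence and uniform approximation by simple functions, we may assume that $\LL$ and $\Xi$ are finite. Put $\nu=m\PP$. Apply Lemma~\ref{dec} on the support of $\PP$ to write $f=f'+f''$, and set $f'=0$ off the support.

Intersect the two sequences of partitions and pick a representative in each cell, choosing $0$ at stage $0$. This gives approximations $\pi_rf'$ that take at most $2^{2^{r+1}}$ values as $f$ varies. The increments $h_r=\pi_{r+1}f'-\pi_rf'$ take at most $2^{2^{r+2}}$ values, and $f'=\sum_rh_r$. Put
\[
a_r=\max\big\{\|h_r\|_\infty,(2^{-r}\nu h_r^2)^{1/2}\big\},\qquad V=C\big(m\Delta^*(m)+b\big).
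\]
For a suitable $C$, every $f$ satisfies
\begin{equation}\label{V}
\sum_r2^ra_r\le V,\qquad\nu|f''|\le V,\qquad\|f''\|_\infty\le V.
\end{equation}
Apply \eqref{bern} with $u=8\cdot2^r$ to every possible $h_r$. With probability at least $0.99$, all $f$ satisfy $|\sum_k(f'(\xi_k)-\PP f')|\le C\tau V$. Also $K|\PP f'|=K|\PP f''|\le\tau V$. It remains to bound $Z=\max_f\sum_k|f''(\xi_k)|$. From now on, $f$ denotes a random maximizer.

\subsection*{Step 2: Thinning}
We use two absolute constants: a small $\delta\le0.01$, and then a large even integer $L\ge16$ chosen after $\delta$. The constants $\kappa,C_*,C_0,C_1,C_2$ below depend on neither.

Retain each sample independently with probability $\theta=\delta/(3\tau)$. Place sample $k$ at time $k/K$, and call $\{0,1/K,\dots,1\}$ the \emph{grid}. The times of retained samples are called \emph{points}, and $\eta_j$ is the value at the point $j$. Let $\G_t$ be generated by $\F_{\lfloor tK\rfloor}$ and the retention decisions up to time $t$.

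Applied to $1_A-\PP(A)$, \eqref{tau} bounds the expected number of visits to $A$ in the next $l$ steps by $\frac32(l\PP(A)+\tau)$. So, for real $t\in[0,1]$, $\lambda>0$, and $\G_t$-measurable $A\subset\Xi$,
\begin{equation}\label{count}
\E\big[\#\{j\in(t,t+\lambda]:\eta_j\in A\}\mid\G_t\big]\le\lambda\nu(A)+\delta .
\end{equation}
Delete the points whose values have $\nu$-measure zero. With probability at least $1-\delta$ there are none. We may now assume that $\nu>0$ on $\Xi$. We will prove that
\begin{equation}\label{goal}
\Pr\Big\{\sum_j|f''(\eta_j)|\le CV\Big\}\ge0.9 .
\end{equation}
This suffices. Given the data, if $\theta Z\ge100V$, then by Chebyshev's inequality the retained sum is at least $\theta Z/2$ with probability at least $0.96$. Hence $Z\le C\tau V$ with probability at least $0.85$, and Step 1 completes the proof.

We record one consequence of \eqref{count}. Fix $n$ time intervals of length $\lambda$ and a $\G_t$-measurable set $A$. By successive conditioning,
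\begin{equation}\label{chain}
\Pr\big\{\exists\,t<j_1<\dots<j_n:\ j_i\text{ is in the $i$-th interval},\ \eta_{j_i}\in A\ \forall i\ \big|\ \G_t\big\}\le(\lambda\nu(A)+\delta)^n .
\end{equation}

\subsection*{Step 3: The Depth of a Time}
For $0<\lambda\le1$, define
\[
\rho_{t,\lambda}(z)=\frac{\E[\#\{j\in(t,t+\lambda]:\eta_j=z\}\mid\G_t]}{\nu(z)},\qquad E_{t,\lambda}=\{z:\rho_{t,\lambda}(z)>2\lambda\}.
\]
Taking $A=E_{t,\lambda}$ in \eqref{count} gives
\begin{equation}\label{exc}
\lambda\nu(E_{t,\lambda})\le\delta,\qquad\nu(\rho_{t,\lambda}-2\lambda)_+\le\delta .
\end{equation}
For a point $j$, let $\sigma_j$ be the last grid time $t<j$ with $\eta_j\notin E_{t,1}$, or $-\infty$ if there is none. For a grid time $t$, define $\tilde\rho_{t,\lambda}$ like $\rho_{t,\lambda}$, but count only points with $\sigma_j\ge t$. Every such point with value $z$ comes after the first grid time $t'\ge t$ with $z\notin E_{t',1}$. Conditioning at $t'$ shows that $\tilde\rho_{t,\lambda}\le2$. Put
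\[
W_t=\sup_{0<\lambda\le1}\sum_{j>t}\big(\tilde\rho_{t,\lambda}(\eta_j)-2\lambda\big)_+,\qquad D_t=W_t+\#\{j>t:\eta_j\in E_{t,1}\}.
\]

We claim that $\E e^{cD_t}\le C$. Let $A$ be $\G_t$-measurable with $\nu(A)\le y$ for an integer $y\ge1$, and let $N(A)$ count the points after $t$ with values in $A$. Split $(0,1]$ into $8y$ equal intervals. There are at most $2^{18y}$ non-decreasing sequences of $10y$ of them, so \eqref{chain} gives
\[
\Pr\{N(A)\ge10y\mid\G_t\}\le2^{18y}4^{-10y}=4^{-y}.
\]
This handles the second term of $D_t$.

For fixed $x>0$, the sets $A_{\lambda,x}=\{\tilde\rho_{t,\lambda}>x\}$ increase with $\lambda$. For each integer $y'\ge y$, apply the last bound to the largest of these sets with measure at most $y'$. It follows that $Y_x=\sup_\lambda(N(A_{\lambda,x})-10\nu(A_{\lambda,x}))_+$ satisfies $\Pr(Y_x>10y)\le2\cdot4^{-y}$. By \eqref{exc},
\[
W_t=\sup_\lambda\int_{2\lambda}^2N(A_{\lambda,x})\,dx\le10\delta+\int_0^2Y_x\,dx,
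\]
and Jensen's inequality proves the claim.

Extend $D$ to a right-continuous step function and apply Markov's inequality to $\int_0^1e^{cD_t}dt$. There are $\kappa\in(0,0.1]$, $C_*$, and an event $G_1$ of probability at least $0.98$ on which
\begin{equation}\label{deep}
\operatorname{Leb}\{t\in[0,1):D_t\ge d/2\}\le C_*\epsilon_d\quad\text{for all integers }d\ge0,\qquad\epsilon_d:=e^{-\kappa d}.
\end{equation}
Enlarge $C_*$ so that also $8(d+1)^22^{-d/2}\le C_*\epsilon_d$ for all $d$.

\subsection*{Step 4: Levels and Codes}
Rank the points by decreasing $|f''(\eta_j)|$. \emph{Level} $r\ge0$ consists of the ranks in $(N_r,2N_r]$, where $N_r=L2^r$. Let $v_r$ be the value of $|f''|$ at rank $2N_r$, rounded down to the set $\{0\}\cup\{V2^{-i}:i\ge0\}$. Put $v_r=0$ if that rank is absent. Define
\[
\alpha_r=\sum_{q\ge0}2^{-|r-q|/2}2^qa_q .
\]
Then $\sum_r\alpha_r\le6V$, and for $0\le i\le r$,
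\begin{equation}\label{alpha}
\sum_{q\ge r}a_q\le2^{-r}\alpha_r,\qquad a_{r-i}\le4^i2^{-r}\alpha_r,\qquad\nu(f'-\pi_{r-i}f')^2\le4^i2^{-r}\alpha_r^2 .
\end{equation}
The last bound follows from the triangle inequality and $(\nu h_q^2)^{1/2}\le2^{q/2}a_q$.

Call $r$ \emph{active} if $v_r>v_{r+1}$ and $v_r\ge\max\{8\cdot2^{-r}\alpha_r,4^{-r}V\}$. The weights $v_r$ of successive active levels decrease by a factor of at least two. We have $\sum_j|f''(\eta_j)|\le2LV+4L\sum_r2^rv_r$. A run of equal weights contributes at most twice its last term to $\sum_r2^rv_r$. The levels that fail the lower bound contribute at most $50V$. Therefore
\begin{equation}\label{lev}
\sum_j|f''(\eta_j)|\le CL\Big(V+\sum_{r\text{ active}}2^rv_r\Big).
\end{equation}

Next, for integers $n\ge1$ and $d\ge0$, cut time into \emph{blocks} $((i-1)\lambda,i\lambda]$ with $\lambda=\epsilon_d/n$. Let $\mathcal B(n,d)$ be the set of non-decreasing sequences of $n$ blocks that all meet a common set $U\subset(0,1]$, where $U$ is any union of at most $C_*\epsilon_dn$ intervals of total length at most $C_*\epsilon_d$. We call these sequences \emph{codes}. Then
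\begin{equation}\label{codes}
|\mathcal B(n,d)|\le C_0^n .
\end{equation}
Indeed, the set of blocks meeting $U$ is determined by at most $2C_*\epsilon_dn$ of at most $3n/\epsilon_d$ endpoints. This gives at most $\epsilon_d^{-2C_*\epsilon_dn}(1+\epsilon_d)^{3n/\epsilon_d}\le e^{Cn}$ choices. Each such set has at most $3C_*n$ blocks, so it supports at most $2^{(3C_*+1)n}$ sequences.

Let $i(d)=\lceil2\log_2(d+1)\rceil$, so that $(d+1)^2\le2^{i(d)}<2(d+1)^2$. For $i\ge1$, let $d_i$ be the least $d$ with $i(d)\ge i$, and put $S_{q,i}=\{|h_q|>8^{-i}a_q\}$. Then $\nu(S_{q,i})\le64^i2^q$.

Let $G_2$ be the following event. For all $q\ge0$ and $i\ge1$ with $d_i\le q+i$, and every possible $h_q$, there are no $n=L2^{q-1}$ points that follow a code in $\mathcal B(n,d_i)$ and have all their values in $S_{q,i}$.

For large $L$, we have $(\epsilon_{d_i}/n)\nu(S_{q,i})\le2\cdot64^i\epsilon_{d_i}/L\le\delta$. For each $q$, at most $C(q+1)$ values of $i$ are involved. If $4C_0\delta\le1$ and $L$ is large, \eqref{chain} and \eqref{codes} give
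\[
\Pr(G_2^c)\le\sum_{q\ge0}C(q+1)2^{2^{q+2}}(2C_0\delta)^{L2^{q-1}}\le0.02 .
\]

\subsection*{Step 5: Coloring}
On $G_1\cap G_2$, we assign to each active level $r$ a color and a subset $I_r$ of its points, in increasing order of $r$. A point $j\in I_q$, $q<r$, \emph{covers} a point $k<j$ of level $r$ if no grid time $t\in[k,\sigma_j]$ has $W_t\le r-q$. Let $\chi(k)$ be the least $d\ge0$ such that $k$ is not covered from any earlier level of color $d$. Clearly $\chi(k)\le r$.

\medskip\noindent\emph{Confinement.} If $n\ge N_r/(4(d+1)^2)$, then any $n$ points of level $r$ with $\chi\ge d$ follow a code in $\mathcal B(n,d)$.

\medskip
This is clear for $d=0$. If $\chi(k)\ge d\ge1$, then $k$ is covered from $d$ distinct levels. At least $d/2$ of them satisfy $r-q\ge d/2$. Take one covering point from each of these, and let $j$ be the earliest. Consider a grid time $t\in[k,j)$. If $t\le\sigma_{j'}$ for one of these points $j'$, then $W_t>d/2$. Otherwise all their values lie in $E_{t,1}$. In both cases $D_t\ge d/2$.

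So $k$ lies in the component of $\{D\ge d/2\}$ that contains $j-1/K$. The levels $q\le r-d/2$ contain at most $2N_r2^{-d/2}\le C_*\epsilon_dn$ points $j$. Together with \eqref{deep}, this proves confinement.

Call a point $k$ of level $r$ \emph{spiky} if $\eta_k\in S_{r-i,i}$ for some $1\le i\le\min\{r,i(\chi(k))\}$. For a given $i$, such points have $d_i\le\chi(k)\le r$, and $L2^{r-i-1}\ge N_r/(4(d_i+1)^2)$. By confinement and $G_2$, there are fewer than $L2^{r-i-1}$ of them. Hence at least $N_r/2$ points are not spiky.

Since $\sum_d1/(4(d+1)^2)<1/2$, for some $d$ there are at least
\[
n_r=\lceil N_r/(4(d+1)^2)\rceil
\]
non-spiky points with $\chi=d$. Give level $r$ this color, and let $I_r$ consist of $n_r$ such points. Put $\psi_r=\pi_{(r-i(d))_+}f'$. By \eqref{alpha}, at the value of any $k\in I_r$ we have $|f'-\psi_r|\le2^{-r}\alpha_r(1+\sum_{i\ge1}2^{-i})\le v_r/4$. Therefore
\begin{equation}\label{sign}
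\operatorname{sign}(f''(\eta_k))\,(f-\psi_r)(\eta_k)\ge3v_r/4\qquad(k\in I_r).
\end{equation}

\subsection*{Step 6: The Probability of a List}
In Steps 6--8, fix a color $d$ and a residue class modulo $d+1$, and write $\epsilon=\epsilon_d$. We consider only the finitely many levels $r\ge d$ in this class with $2N_r\le K$. For these, define $n_r$ by the formula above and put $\lambda_r=\epsilon/n_r$. For two such levels $q<r$, with $s=r-q$,
\begin{equation}\label{sep}
n_q\le2^{1-s}n_r,\qquad1/\epsilon\le e^s .
\end{equation}
Call a level \emph{chosen} if $G_1\cap G_2$ holds and the level is active with color $d$. By confinement, $I_r$ then follows a code in $\mathcal B(n_r,d)$.

For $j\in I_r$ with $r$ chosen, let $t_j$ be the later of two times: the start of its block, and the last point before $j$ in the sets $I_q$ with $q\le r$ chosen, if there is one. Call $j$ \emph{linked} if $\eta_j\in E_{t_j,\lambda_r}$, and \emph{fresh} otherwise. The \emph{list} of level $r$ consists of the values of its fresh points, in an independent uniformly random order.

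Fix $r$. Specify which levels $q\le r$ are chosen, with $r$ among them, and specify their lists $(z_{q,1},\dots,z_{q,p_q})$. We claim that this outcome has probability at most
\begin{equation}\label{dens}
(C_1\delta)^{n_r}\prod_q\prod_{a=1}^{p_q}\frac{\epsilon\,\nu(z_{q,a})}{\delta\,n_q},
\end{equation}
where $q$ runs over the specified chosen levels.

First fix the code of each level, and the pattern that records in time order the level and type (fresh or linked) of each point. There are at most $\prod_qC_0^{n_q}$ choices of codes. There are at most $\prod_q2^{(r-q+2)n_q}$ patterns, because the weights $2^{-(r-q+2)}$ sum to at most one over levels and types.

A \emph{realization} is an increasing sequence of points consistent with these choices, together with an assignment of the fresh points to distinct list positions carrying their values. The random orders produce a given assignment with probability $\prod_q1/p_q!\le\prod_qe^{n_q}n_q^{-p_q}$.

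We count realizations point by point, weighting an assignment to position $(q,a)$ by $1/\nu(z_{q,a})$. At each point we retain only a necessary condition that is known at the time of that point. Suppose that the previous points and assignments are fixed, the last point being $k$ (or $k=0$ at the start). Let the next point $j$ belong to level $q$. Then $t_j$ is already determined, and $j\le t_j+\lambda_q$. The conditional expectation, given $\G_k$, of the weighted number of continuations is bounded as follows.

\begin{enumerate}
\item \emph{$j$ is linked.} Apply \eqref{count} at time $\max\{k,t_j\}$ to the set $E_{t_j,\lambda_q}$. By \eqref{exc}, the bound is $2\delta$.

\item \emph{$j$ is fresh and $k\le t_j$.} Condition at $t_j$. Each unused position whose value lies outside $E_{t_j,\lambda_q}$ contributes at most $2\lambda_q$. The bound is $2\lambda_qn_q=2\epsilon$.

\item \emph{$j$ is fresh and $k>t_j$.} Then $k$ belongs to a chosen level in $(q,r]$. Since $\chi(k)=d$, the point $j$ does not cover $k$. So some grid time $t\in[k,\sigma_j]$ has $W_t\le r-q$. The unused positions of list $q$ will be assigned to distinct points after $t$. Hence
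\[
\sum_{a\text{ unused}}\big(\tilde\rho_{t,\lambda_q}(z_{q,a})-2\lambda_q\big)_+\le r-q .
\]
The list is fixed, so the first grid time $T\ge k$ at which this inequality holds is a stopping time. Necessarily $\sigma_j\ge T$ and $j\in(T,T+\lambda_q]$. Conditioning at $T$ gives the bound $\sum_{a\text{ unused}}\tilde\rho_{T,\lambda_q}(z_{q,a})\le2\epsilon+r-q$.
\end{enumerate}

Case 3 cannot occur for $q=r$. Taking conditional expectations backward from the last point, we see that the probability of the outcome is at most
\[
\prod_q\bigg[(eC_02^{r-q+2})^{n_q}\prod_{a}\frac{\nu(z_{q,a})}{n_q}\bigg]\,(2\epsilon)^{p_r}(2\delta)^{n_r-p_r}\prod_{q<r}(r-q+2)^{n_q}.
\]
Now use $(2\epsilon)^{p_r}(2\delta)^{n_r-p_r}=(2\delta)^{n_r}(\epsilon/\delta)^{p_r}$, and $1\le\epsilon^{-n_q}(\epsilon/\delta)^{p_q}$ for $q<r$. By \eqref{sep}, the factors not displayed in \eqref{dens} have product at most $\exp(Cn_r\sum_{s\ge0}(s+1)2^{-s})$. This proves \eqref{dens}.

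\subsection*{Step 7: Entropy}
We introduce a new filtration that runs through the levels in increasing order. At level $r$, it first reveals a \emph{header}. The header is either ``not chosen'' or the triple consisting of $v_r$, $\psi_r$, and the length of the list. It then reveals the entries one at a time, each as a signed value $y=(z,\operatorname{sign}f''(z))$. We pad with empty steps so that level $r$ has $n_r$ entry steps.

Let $\omega_r$ be the conditional probability of the revealed header. For an entry step $i$, let $Q_i$ be the conditional law of its entry $y_i$, with $Q_i=0$ at an empty step. Extend $\nu$ to signed values by $\nu(z,\pm1)=\nu(z)$, and define
\[
H_r=\sum_{\text{entries }i\text{ of level }r}\log_+\frac{\epsilon\,\nu(y_i)}{\delta\,n_rQ_i(y_i)} .
\]

There are at most $2r+1$ choices for $v_r$, at most $2^{2^{(r-i(d))_++1}}$ for $\psi_r$, and $n_r+1$ for the length. Since $n_r\ge2^r/(d+1)^2\ge2^r/(r+1)^2$, the header takes at most $e^{C_2n_r}$ values. Thus $\Pr(\omega_r<e^{-(C_2+1)n_r})\le e^{-n_r}$. Let $G_3$ be the event that this happens for no color $d$ and no level $r\ge d$. For large $L$,
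\[
\Pr(G_3^c)\le\sum_r(r+1)\exp\big(-L2^r/(4(r+1)^2)\big)\le0.02 .
\]

The probability of the history through level $r$ is the product of its factors $\omega_q$ and $Q_i(y_i)$. If $r$ is chosen, this probability is at most \eqref{dens}. On $G_3$, since $\sum_{q\le r}n_q\le4n_r$, it follows that
\[
\sum_{q\le r}H_q\ge n_r\Big(\log\frac1{C_1\delta}-4(C_2+1)\Big)\ge n_r,
\]
provided $\delta$ is small enough. We now fix $\delta$ and $L$. Because the chosen weights decrease by factors of at least two, on $G_3$ we have
\begin{equation}\label{ent}
\sum_{r\text{ chosen}}n_rv_r\le2\sum_{r\text{ chosen}}v_rH_r .
\end{equation}

\subsection*{Step 8: Comparison with Independent Samples}
Let $R(x)=\E\sup_{g\in\LL}|\sum_{i\le N}\varsigma_ig(X_i)|$. Here $N$ is Poisson with mean $x$, the $X_i$ have law $\PP$, the $\varsigma_i$ are fair signs, and all are independent. In this step, sums over $r$ run over chosen levels.

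Fix $x>0$. At step $i$ of level $r$, call $y$ \emph{eligible} if $n_rQ_i(y)\le x\nu(y)$. We define predictable measures $\mu_i$ recursively and write $\mu^{(r)}$ for their sum over level $r$. Let
\[
B_r=\Big\{y:\sum_{q<r}\mu^{(q)}(y)\ge x\nu(y)\Big\}.
\]
Let $\mu_i$ and $\mathsf X_i$ be the restrictions of $Q_i$ and $\delta_{y_i}$ to the eligible values outside $B_r$. Then $\mu^{(r)}\le x\nu$ and $\sum_r\mu^{(r)}\le2x\nu$.

The conditional probabilities of an eligible entry in $B_r$ add up, over level $r$, to at most $x\nu(B_r)\le\sum_{q<r}|\mu^{(q)}|$. Moreover $\sum_{r>q}v_r\le v_q$, and $v_r$ is known from the header. If $M_r(x)$ is the number of eligible entries of level $r$, we obtain
\begin{equation}\label{elig}
\E\sum_rv_rM_r(x)\le2\,\E\sum_rv_r|\mu^{(r)}| .
\end{equation}

For a function $g$ on $\Xi$, put $\tilde g(z,\varsigma)=\varsigma g(z)$. The measure $2x\nu$ on signed values has mass $4xm$ and integrates every $\tilde g$ to zero. Lemma~\ref{pois} therefore gives $\E\sum_i(\mathsf X_i-\mu_i)\tilde f\le eR(4xm)$.

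Since $\psi_r$ is known from the header, we may replace $f$ by $f-\psi_r$ at the steps of level $r$ without changing this expectation. By \eqref{sign}, each nonzero $\mathsf X_i$ then contributes at least $3v_r/4$. For the terms in $\mu_i$, use
\[
|f-\psi_r|\le|f''|+\frac{v_r}4+\frac{(f'-\psi_r)^2}{v_r}.
\]
By \eqref{V}, the first term contributes at most $4xV$ in total. By \eqref{alpha} and $v_r\ge8\cdot2^{-r}\alpha_r$, the third contributes at most $2x\,4^{i(d)}\sum_r\alpha_r/8\le6x(d+1)^4V$. Finally, $\E[v_r|\mathsf X_i|]=\E[v_r|\mu_i|]$ at each step $i$ of level $r$. Hence
\[
\tfrac12\,\E\sum_rv_r|\mu^{(r)}|\le eR(4xm)+10x(d+1)^4V .
\]

Observe that $H_r=\int_0^{\epsilon/\delta}M_r(x)\,dx/x$, and that $R$ is non-decreasing and subadditive. Together with \eqref{elig}, this gives
\begin{equation}\label{cap}
\E\sum_rv_rH_r\le C\int_0^{\epsilon_dm}R(x)\frac{dx}x+C\epsilon_d(d+1)^4V .
\end{equation}

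\subsection*{Step 9: Summation}
On $G_1\cap G_2$, each active level is chosen for exactly one color $d$ and one of its $d+1$ residue classes, and $2^r\le(d+1)^2n_r$. By \eqref{ent} and \eqref{cap},
\begin{align*}
\E\Big[1_{G_1\cap G_2\cap G_3}\sum_{r\text{ active}}2^rv_r\Big]
&\le C\sum_{d\ge0}(d+1)^3\int_0^{\epsilon_dm}R(x)\frac{dx}x+CV\\
&\le C\int_0^mR(x)\log^4\frac{em}x\,\frac{dx}x+CV .
\end{align*}
Symmetrization gives $R(x)\le2\E[N\Delta(N)]$. We have $N\Delta(N)\le N\Delta(1)$, and also $N\Delta(N)\le(N+i)\Delta(i)$ for every $i\ge1$. Using the first bound for $x\le1$ and the second with $i=\lceil x\rceil$ otherwise, we get $R(x)\le6x\Delta(\lceil x\rceil)$. The last integral is therefore at most $Cm\Delta^*(m)\le CV$.

Markov's inequality and \eqref{lev} now give \eqref{goal}. This proves Proposition~\ref{core}. \qed

\section{Proofs of the Main Results}
\begin{proof}[Proof of Theorem~\ref{main}]
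Center the class. Under $\Pr(\cdot\mid A)$, for any $A\in\F_s$ of positive probability, the process $\xi_{s+1},\dots,\xi_t$ still satisfies \eqref{tau}. So Proposition~\ref{core} holds conditionally on $\F_s$ whenever $t-s\le\tau m$. Apply Lemma~\ref{iter} with the seminorm $\|\cdot\|_\LL$, with $l=\tau m$, and with $B=C\tau(m\Delta^*(m)+b)$. If $K\ge\tau u$, then $\tau um\le2K$, and both bounds for bounded classes follow. Otherwise $m=1$ and they are trivial.

Now let every $\xi_k$ have law $\PP$, and drop boundedness. Put $m=\lceil K/\tau\rceil$, $\bar f=\sup_{f\in\LL}|f|$, and $b=4m\Delta(m)$, which we may assume finite and positive. Jensen's inequality and symmetrization give
\[
\E\max_{i\le m}\bar f(X_i)\le\E\Big\|\sum_{i\le m}\varsigma_i\delta_{X_i}\Big\|_\LL\le b/2 .
\]
The maximum is therefore at most $b$ with probability at least $1/2$. Considering the events that exactly one index exceeds $b$ gives $\frac m2\PP(\bar f1_{\bar f>b})\le b/2$. That is, $\PP(\bar f1_{\bar f>b})\le4\Delta(m)$.

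Replacing each $f$ by $f1_{\bar f\le b}$ changes the expected error, and every $\Delta(i)$, by at most $8\Delta(m)$. Apply the bounded case to the truncated class and use $b/m=4\Delta(m)\le4\Delta^*(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
A single centered function has $\Delta(i)\le\sqrt{\PP f^2/i}$, so $\tau\le\tau_{\rm unif}$. Conversely, let $t-s\ge\tau$ and $m=\lceil(t-s)/\tau\rceil$. The conditional bound of Lemma~\ref{iter}, used as in the preceding proof, and \eqref{poly} bound the conditional expectation by
\[
C\tau(D\sqrt m+b)\le CD\sqrt{\tau(t-s)}+C\tau b .
\]
For $t-s<\tau$, it is at most $\tau b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{asym}]
In both cases every $\Delta(i)$ is finite, since $i\Delta(i)$ is non-decreasing and eventually finite. If $\Delta(i)\to0$, then $\Delta^*(m)\to0$ by dominated convergence. This proves the first claim.

For the second, let $\Delta_\zeta$ be the learning curve of $\{f-g:f,g\in\LL,\ \operatorname{Var}_\PP(f-g)<\zeta^2\}$. A Donsker class is totally bounded in the standard deviation semimetric and satisfies $\lim_{\zeta\to0}\limsup_i\sqrt i\,\Delta_\zeta(i)=0$ (van der Vaart and Wellner 1996, Corollary 2.3.12). As in \eqref{poly},
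\[
\limsup_m\sqrt m\,\Delta^*_\zeta(m)\le C\limsup_i\sqrt i\,\Delta_\zeta(i).
\]
The last part of Theorem~\ref{main} now gives asymptotic equicontinuity. Applied to single functions, it also gives tightness of each coordinate. These properties and total boundedness imply asymptotic tightness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{phi}]
We use a dyadic martingale decomposition, as in Peligrad and Utev (2005). Shift time so that $s=0$, work conditionally on $\F_0$, and write $\E_j=\E[\cdot\mid\F_j]$. Let $\PP f=0$ and $\Phi=\sum_{l\le K}\phi(l)$, so that $\Phi\le\Gamma^2$. For $I\subset\{1,\dots,t\}$, put $w(I)=\sum_{k\in I}(\E_0f(\xi_k)^2+\PP f^2)$. The total weight satisfies $w\le2t\PP f^2+\Phi\|f\|_\infty^2$.

Let $I_{r,i}=((i-1)2^r,i2^r]\cap\{1,\dots,t\}$, and for $k\in I_{r,i}$ put $k_r=(i-2)_+2^r$. Then
\[
\sum_k(f(\xi_k)-\E_0f(\xi_k))=\sum_k(f(\xi_k)-\E_{k_0}f(\xi_k))+\sum_{r\ge0}\sum_{i\ge3}Y_{r,i},
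\]
where $Y_{r,i}=\sum_{k\in I_{r,i}}(\E_{k_r}-\E_{k_{r+1}})f(\xi_k)$. In the first sum on the right, terms of equal parity are orthogonal, so its $L^2$ norm is at most $\sqrt{2w}$.

The variable $Y_{r,i}$ is $\F_{(i-2)2^r}$-measurable and has mean zero given $\F_{(i-4)_+2^r}$. So, for fixed $r$, these variables are also orthogonal within each parity class. The signed measure $\Pr(\xi_k\in\cdot\mid\F_{k_r})-\PP$ has total variation norm at most $\phi(2^r)$, and its variation measure is at most the sum of the two laws. By Cauchy--Schwarz,
\[
\E_0Y_{r,i}^2\le\E_0\Big(\sum_{k\in I_{r,i}}\E_{k_r}f(\xi_k)\Big)^2\le2^r\phi(2^r)\,w(I_{r,i}).
\]
Thus the centered sum has $L^2$ norm at most $\Gamma\sqrt{2w}$. The conditional means add up to at most $\Phi\|f\|_\infty$ in absolute value. We conclude that
\[
\E_0\Big|\sum_{k\le t}f(\xi_k)\Big|\le2\Gamma\sqrt{t\PP f^2}+(1+\sqrt2)\Gamma^2\|f\|_\infty,
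\]
which gives \eqref{tau} with $\lceil4\Gamma^2\rceil$ in place of $\tau$.
\end{proof}

\end{document}
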